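# The Price of Bounded Memory in the Multiagent Stochastic Shortest Path Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the autonomous multiagent stochastic shortest path problem of Jonáš, Kučera, Kůr, Mačák and Řehák, $k$ independent agents minimize the expected time of the first arrival at a target. We determine how much they can lose by having only $m$ memory states each in an MDP with $N$ states. We use the original strategy model, where memory is updated before the outcome of an action is seen. For fixed $k\ge2$, large $N$, and $(\log N)^2\le m\le N$, the worst-case ratio to the optimum is
$$\Theta\big((\log N/\log m)^{(k-1)/2}\big).$$
Hence $N^{\Theta(c^{-2/(k-1)})}$ memory states are necessary and sufficient to guarantee a sufficiently large constant ratio $c$. No fixed amount of memory guarantees any constant ratio, even if updates may see the outcomes of actions.

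## 1 Introduction

The *multiagent stochastic shortest path (MSSP)* problem [1] asks how to steer $k$ agents through a Markov decision process (MDP) so that the first of them reaches its target as early as possible in expectation. In the *autonomous* version, the agents cannot observe one another.

A lone agent needs no memory, but a member of a team does. Suppose that two couriers carry copies of a spare part, and the second arrives at time 10 for sure. The first reaches a junction at time 1 or 7 with equal probability. From there, road $a$ takes 4 steps, while road $b$ takes 1 or 20 steps with equal probability. An early courier should take $a$. A late one should gamble on $b$, because the partner limits the damage. This rule needs one bit and has expected delivery time $7$. Every memoryless rule gives $7.5$.

Jonáš et al. [1, Theorem 4] prove that an additional memory state can always help on some instance, and that finite memory approaches the optimum on every instance. Their synthesis method fixes a memory size, moves the memory into the MDP, and optimizes over memoryless profiles with the algorithm AutoHit. This leaves open how large the memory has to be. If a few states always came within a constant factor of the optimum, a better optimizer could turn the method into an approximation algorithm. We show that no such bound exists, and we find the trade-off that holds instead.

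**Our Contribution.** Let $N$ be the number of MDP states and $m$ the number of memory states per agent. The first three results concern the strategy model of [1].

1. For all $k\ge2$, $m\ge1$ and $n\ge4$, we construct an instance of size $(2m)^{O(kn^2)}$ on which every $m$-state profile loses a factor $(n/96)^{k-1}$. Actions and memory updates may both be randomized.
2. For every instance with $N\ge2$ and every $1\le n\le N$, some deterministic profile with $O(nN^{2/n^2}\log N)$ memory states loses a factor of at most $145^kn^{k-1}$. This is an existence result and gives no efficient algorithm.
3. For fixed $k\ge2$, large $N$, and $(\log N)^2\le m\le N$, these bounds match up to a constant factor.
4. If an update may also inspect the successor state, the loss remains unbounded for every fixed $m$ and $k\ge2$. Our examples for this model are much larger.

**Related Work.** The closest result is the memory hierarchy of [1] mentioned above. It gives a strict inequality between $m$ and $m+1$ states, with no bound on the ratio or on the memory needed for a given quality.

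When the other agents are fixed, an agent minimizes the expectation of a concave function of its hitting time. Such objectives are studied in risk-sensitive planning [2, 3], where the usual remedy is to add the accumulated cost to the state. Memory bounds are known for counter-based strategies in finite-horizon MDPs [4], and bounded-memory synthesis has been studied for multi-objective MDPs [5]. Poiani et al. [6] give a multiplicative gap between Markovian and history-dependent policies for the best of several rollouts. There, a policy sees the earlier rollouts, which autonomous agents cannot do. We know of no earlier quantitative trade-off between memory and approximation ratio for MSSP.

Our proofs borrow three ideas. Describing a concave cost by fees and rents, and doubling the fees, is standard in multislope ski rental (see [7]). Storing a short random label in place of a long name is the usual fingerprinting technique. Forcing a controller to repeat an earlier random choice, as in our Theorem 4, is used by Mayr and Munday [8] for countable MDPs.

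## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. Logarithms are binary.

**MSSP Instances.** An MDP $M=(S,\mathit{Act},P)$ has finite sets of states and actions. If action $a$ is enabled in $s$, it leads to $s'$ with probability $P(s,a,s')$. Every step takes one unit of time. An *instance* consists of an MDP and, for each agent $i\in[k]$, a nonempty target set $T_i$ and an initial state $\iota_i\notin T_i$.

**Strategies and Profiles.** As in [1], a *strategy* consists of a set $\mathit{Mem}$ of memory states, an initial memory state, and functions
$$\mathit{next}:S\times \mathit{Mem}\to \mathit{Dist}(\mathit{Act}),\qquad \mathit{update}:S\times \mathit{Mem}\times \mathit{Act}\to \mathit{Dist}(\mathit{Mem}).$$
Given the current state, memory state and action, the new memory state and the successor state are drawn independently. A strategy is *deterministic* if neither function randomizes.

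A *profile* $\pi$ gives each agent a strategy, and the agents run independently. Let $\mathit{Hit}_i$ be the first time agent $i$ visits $T_i$, and let $\mathit{MHit}=\min_i \mathit{Hit}_i$.

**Price of Bounded Memory.** Let $\mathit{Opt}$ be the infimum of $\mathbb E_\pi[\mathit{MHit}]$ over all profiles. Let $\mathit{Opt}_m$ be the infimum over profiles with at most $m$ memory states per agent. We define
$$\mathit{Price}_k(N,m)=\sup\ \mathit{Opt}_m/\mathit{Opt},$$
where the supremum is over all $k$-agent instances with at most $N$ states and $\mathit{Opt}<\infty$.

## 3 The Memory Complexity of Approximate Solutions

This section states the results. Theorems 1, 2 and 4 are proved in the Supplementary Material.

**Lower Bound.**

**Theorem 1.** *There is a constant $C$ such that for all integers $k\ge2$, $m\ge1$ and $n\ge4$, some $k$-agent instance satisfies $\mathit{Opt}<\infty$ and*
$$\mathit{Opt}_m\ \ge\ (n/96)^{k-1}\cdot\mathit{Opt}.$$
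*Its number of states and its encoding length are at most $(2m)^{Ckn^2}$. The agents share a single target, and the MDP has no cycles other than self-loops.*

One agent in the construction has no choices and a heavy-tailed arrival time. For the others, a long delay then acts like a toll that is charged only once, since further delays on the same time scale are almost free. An agent can exploit this only if it remembers which toll it has paid. Rare jumps carry agents to places where they have not paid, with the same memory states as agents who have. Nesting the time scales of $k-1$ agents multiplies their losses.

The dependence on $k$ is strong. For fixed $m$ and $n=192$, the theorem gives a loss of $N^{\Omega(1)}$ with $O(\log N)$ agents and at most $N$ states.

**Upper Bound.**

**Theorem 2.** *Consider a $k$-agent instance with $N\ge2$ states, and let $n\in[N]$. There is a deterministic profile $\pi$ with at most*
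$$1+n\,\big\lceil\log(4N^4)\big\rceil\,\big\lceil N^{2/(n(n+1))}\big\rceil \tag{1}$$
*memory states per agent such that $\mathbb E_\pi[\mathit{MHit}]\le145^k\,n^{k-1}\cdot\mathit{Opt}$.*

Each agent stores a short label of its current time scale. Labels come in $n$ increasingly rare classes, and the cost of false matches in one class is paid by savings in the next. The weight of the last class decays exponentially in $n^2$, which is the source of the square root in the trade-off.

**The Trade-off.**

**Theorem 3.** *Fix $k\ge2$. The following hold with implicit constants depending only on $k$.*

*(a) For sufficiently large $N$ and $(\log N)^2\le m\le N$,*
$$\mathit{Price}_k(N,m)=\Theta\big((\log N/\log m)^{(k-1)/2}\big).$$

*(b) Fix $c\ge1$ and let $N$ be sufficiently large. Every $m$ with $\mathit{Price}_k(N,m)\le c$ is at least $N^{\Omega(c^{-2/(k-1)})}$. If $c\ge145^k$, the least such $m$ is $N^{\Theta(c^{-2/(k-1)})}$.*

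*Proof.* (a) For the lower bound, apply Theorem 1 with $n=\lfloor\sqrt{\log N/(Ck\log 2m)}\rfloor$. If this number is below 4, the bound $\mathit{Price}_k\ge1$ suffices. For the upper bound, apply Theorem 2 with $n=\lceil4\sqrt{\log N/\log m}\,\rceil$, padding the MDP to $N$ states if necessary. Then (1) is $O((\log N)^{3/2}m^{1/8})=O(m^{7/8})$, which is at most $m$ for large $N$.

(b) Theorem 1 with $n=\lfloor96c^{1/(k-1)}\rfloor+1$ shows that $(2m)^{Ckn^2}>N$ is necessary. For sufficiency, use Theorem 2 with $n=\lfloor(c/145^k)^{1/(k-1)}\rfloor$. ∎

**The Role of the Update Rule.** Theorem 1 uses the fact that memory is written before the successor state is known. Call a strategy *successor-aware* if $\mathit{update}$ also receives the successor state. This does not make the loss bounded.

**Theorem 4.** *For all integers $k\ge2$, $m\ge1$ and $n\ge4$, there is a $k$-agent instance with $\mathit{Opt}<\infty$ on which every profile $\pi$ of successor-aware strategies with at most $m$ memory states has $\mathbb E_\pi[\mathit{MHit}]\ge(n/96)^{k-1}\cdot\mathit{Opt}$.*

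The size of these instances grows as a tower of exponentials in $n$. We do not claim Theorem 3 for this model.

## 4 Conclusions

No synthesis method that outputs profiles with a fixed number of memory states can guarantee a constant approximation ratio, whatever its running time. In the model of [1], the product MDP given to AutoHit must in the worst case be larger than the original by a polynomial factor. For a fixed number of agents and large constant ratios, Theorem 3 determines the exponent up to a constant factor.

We leave open the exact price for $m<(\log N)^2$, the memory needed for ratios close to one, and the trade-off for successor-aware strategies.

---

# Supplementary Material

## A Proof of Theorem 1

We first build a one-player gadget in which $m$ memory states do not suffice to reuse tolls. We then chain copies of it and turn the tolls into delays.

### A.1 Gadgets

A *gadget* has a finite set of nodes and an initial distribution over them. Each node $v$ has a *debt* $e(v)\ge0$ and a finite, possibly empty, set of *moves*. A move at $v$ has an integer *level* $\ell\ge1$ and a distribution $p$ of the next node. We require
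$$e(v)=2^\ell+\sum_{v'}p(v')\,e(v'). \tag{2}$$
The moves form no cycle. Some nodes that have moves are *compulsory*. At every other node the player may *quit*.

For a given player, define:

- $\mathit{Use}$, the expected sum of $2^\ell$ over all moves made;
- $\mathit{New}$, the expected sum of $2^\ell$ over the distinct levels used.

Let $e_0$ be the expected debt of the initial node. By (2), the expected debt of the node where the player quits is $e_0-\mathit{Use}$.

An *$m$-state player* starts with an arbitrary distribution over $m$ memory states. At node $v$ with memory $\mu$, it draws its decision and its new memory state from a distribution depending only on $(v,\mu)$. Given the move, the next node is independent of the new memory state.

A gadget is *$(m,n)$-hard* if:

- **(H1)** every $m$-state player has $\mathit{Use}\le3\,\mathit{New}$;
- **(H2)** some finite-memory player, called the *good player*, has $\mathit{New}\ge1$ and $\mathit{Use}\ge\frac n2\mathit{New}$.

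### A.2 A Hard Gadget

Put
$$g=8m+1,\qquad R=g^{n+1},\qquad \alpha_x=g^x/R\quad(x\in[n]).$$
Note that $\sum_x\alpha_x\le1/8$. The nodes are the pairs $(j,x)$ with *row* $j\in[R]$ and *column* $x\in[n+1]$.

- The initial node is $(j,1)$ with probability $2^{-j}$, and $(1,n+1)$ with the remaining probability. Column 1 is compulsory.
- For $x\le n$, node $(j,x)$ has one move, of level $j$. It leads to $(i,x+1)$ with probability $\alpha_x2^{j-i}$ for each $i\in\{j+1,\dots,R\}$, and to $(j,x+1)$ otherwise.
- Nodes in column $n+1$ have no moves and debt 0. All other debts are determined by (2).

**Lemma 5.** *This gadget is $(m,n)$-hard. Moreover, $e(j,x)\le2^jg^{n(n+1)}$ and $e_0\le g^{(n+1)^2}$.*

*Proof.* **Debts.** Let $E_x=\max_j2^{-j}e(j,x)$. By (2), $E_x\le1+(1+R\alpha_x)E_{x+1}$. Hence $E_x+1\le g^{n+1}(E_{x+1}+1)$. Since $E_{n+1}=0$ and $e_0\le RE_1$, both bounds follow.

**(H2).** The good player remembers its initial row. It moves until it leaves that row or reaches column $n+1$, and then quits. Thus $\mathit{New}=R$. From any node of column 1 it makes all $n$ moves with probability at least $7/8$, so $\mathit{Use}\ge nR/2$.

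**(H1).** Fix an $m$-state player. For $x\le n$, let $f_{j,x}(\mu)$ be $2^j$ times the probability that it moves at $(j,x)$ and its new memory state is $\mu$. Put
$$F_x=\sum_{j,\mu}f_{j,x}(\mu),\qquad \hat f_{j,x}(\mu)=\alpha_x\sum_{i<j}f_{i,x}(\mu).$$
Then $\mathit{Use}=\sum_xF_x$.

Consider the arrivals at $(j,x+1)$ with memory $\mu$, and multiply their probabilities by $2^j$. Arrivals from row $j$ have weight at most $f_{j,x}(\mu)$ and have already used level $j$. Arrivals from lower rows have weight exactly $\hat f_{j,x}(\mu)$, because the next node is independent of the new memory state. They have never used level $j$, because rows never decrease.

Both kinds of arrival make the next move with the same probability $\lambda_{j,x}(\mu)$. Summing over $j$, $\mu$ and $x<n$ gives
$$\mathit{New}=R+\sum\lambda\hat f,\qquad \mathit{Use}-\mathit{New}\le\sum\lambda f\le\sum\lambda\hat f+\sum(f-\hat f)_+ .$$
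Therefore
$$\mathit{Use}\le2\,\mathit{New}-R+\sum(f-\hat f)_+. \tag{3}$$

By induction on $x$, the probability of visiting $(j,x)$, multiplied by $2^j$, is at most
$$H_x=1+\sum_{y<x}\alpha_yF_y .$$
In particular, $f_{j,x}(\mu)\le H_x$.

Fix $x$ and $\mu$, and scan the rows in increasing order. Once $\sum_{i<j}f_{i,x}(\mu)\ge H_x/\alpha_x$, we have $\hat f_{j,x}(\mu)\ge H_x$, so the terms $(f-\hat f)_+$ vanish from row $j$ on. The earlier terms sum to at most $H_x/\alpha_x+H_x\le2H_x/\alpha_x$. There are $m$ choices of $\mu$, so
$$\sum(f-\hat f)_+\le2m\sum_x\Big(Rg^{-x}+\sum_{y<x}g^{y-x}F_y\Big)\le\frac{2m}{g-1}(R+\mathit{Use})=\frac{R+\mathit{Use}}4 .$$
Substituting into (3) gives $\frac34\mathit{Use}\le2\,\mathit{New}$, which implies (H1). ∎

### A.3 Chaining Gadgets

Take any $(m,n)$-hard gadget with $n\ge4$. The good player has $\mathit{Use}\le e_0$, so $e_0\ge n/2\ge2$. Let $K$ be the least integer such that all levels are at most $K$ and all debts are at most $2^Ke_0$. Let $J=\lceil ne_0\rceil$.

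The *chain* consists of copies $0,\dots,J-1$ of the gadget, with the levels of copy $t$ raised by $tK$. Debts are not rescaled. A player who quits copy $t$ at $v$ enters copy $t+1$ with probability $e(v)/(2^Ke_0)$, and otherwise *finishes*. An extra copy $J$ consists of one compulsory move of level $L=JK+\lceil\log e_0\rceil$, after which the player finishes. Different copies use disjoint subsets of $[L]$ as their levels.

Let $\mathit{Toll}$ be the expected sum of $2^\ell$ over the distinct levels used in the chain, starting in copy 0. Put $A=e_0/3$ and $B=4e_0/n$. Note that $B\ge2$.

**Lemma 6.** *A player that acts as an $m$-state player in every copy, conditionally on entering it, has $\mathit{Toll}\ge A$. Restarting the good player in every copy gives $\mathit{Toll}\le B$.*

*Proof.* Let $z_t$ be $2^{tK}$ times the probability of entering copy $t$. Let $\mathit{Use}_t$ and $\mathit{New}_t$ be the conditional values in that copy, computed with the original levels. Then $z_0=1$ and
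$$z_{t+1}=z_t\,(1-\mathit{Use}_t/e_0),\qquad \mathit{Toll}=\sum_{t<J}z_t\mathit{New}_t+z_J2^{\lceil\log e_0\rceil}.$$
The first identity gives $\sum_{t<J}z_t\mathit{Use}_t=e_0(1-z_J)$. Under (H1), it follows that
$$\mathit{Toll}\ge e_0(1-z_J)/3+e_0z_J\ge A.$$
For the good player, $z_J\le(1-1/e_0)^J\le\exp(-n)$. Hence $\mathit{Toll}\le2e_0/n+2e_0\exp(-n)\le B$. ∎

### A.4 The Instance

A *waiting state with mean $D$* has a single action. It loops with probability $1-1/D$ and otherwise leaves according to a prescribed distribution.

We implement the chain as an MDP:

- Each copy has an entry state whose only action samples the initial node.
- Each node is a state, with a quitting action if it is not compulsory.
- Each move is an action leading to a waiting state of its own, which is left according to the move's distribution.
- Finishing means entering the common absorbing target.

Let $Z$ be one plus the number of non-target states of this MDP. The means of the waiting states are chosen below.

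Let $d=k-1$. Order each set $[L]^i$ lexicographically, with ranks starting at 1. For $i\in[d]$, let $\nu_i$ be the distribution on $[L]^{i-1}$ with $\nu_i(\rho)$ proportional to $2^{-(L+1)\operatorname{rank}(\rho)}$. Then
$$\sum_{\rho'>\rho}\nu_i(\rho')\le2^{-L}\nu_i(\rho). \tag{4}$$
For $u\in[L]^d$, write $u_{<i}=(u_1,\dots,u_{i-1})$ and define
$$w(u)=\prod_{i=1}^d\frac{2^{u_i}}{\nu_i(u_{<i})},\qquad Q=\Big\lceil Z\sum_uw(u)\Big\rceil,\qquad D(u)=Q^{\operatorname{rank}(u)}.$$

The agents move in parts of the MDP that share only the target.

- In its first step, agent $i\le d$ draws $\rho$ from $\nu_i$ and enters a separate chain for the pair $(i,\rho)$. In that chain, moves of level $\ell$ have mean $D(\rho,\ell,L,\dots,L)$.
- In its first step, agent $k$ draws $u$ with probability $w(u)/D(u)$ and enters a waiting state with mean $D(u)$ that leads to the target. These probabilities sum to at most 1. With the remaining probability it goes directly to the target.

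**Profiles with $m$ memory states.** Such a strategy acts as an $m$-state player in each copy. Indeed, its decision at a node and its memory on leaving the ensuing waiting state have a joint distribution determined by the node and the memory there. The destination of the step that leaves the waiting state is independent of the memory written in that step.

Let $\mathcal A_i(u)$ be the event that agent $i$ draws $u_{<i}$ and makes a move of level $u_i$. Given this event, its first wait of that level is geometric with mean at least $D(u)$.

Suppose that agent $k$ draws $u$ and all the events $\mathcal A_i(u)$ occur. Then $\mathit{MHit}$ is at least the minimum of $k$ independent geometric variables with means at least $D(u)$. This minimum has mean at least $D(u)/k$. Consequently,
$$\mathbb E[\mathit{MHit}]\ge\frac1k\sum_uw(u)\prod_{i=1}^d\Pr[\mathcal A_i(u)]
=\frac1k\sum_u\prod_{i=1}^d2^{u_i}\Pr[i\text{ uses level }u_i\mid i\text{ draws }u_{<i}].$$
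Sum over $u_d$ first, then over $u_{d-1}$, and so on. By Lemma 6, each summation contributes a factor of at least $A$. Hence
$$\mathit{Opt}_m\ge A^d/k. \tag{5}$$

**A good profile.** Let agents $1,\dots,d$ follow the good player and ignore the lengths of their waits. Conditionally on their routes, the waits are then independent geometric variables.

Let $\mathcal E_i(u)$ be the event that agent $i$ visits a waiting state with mean at least $D(u)$. On a route where this event fails, each of the at most $Z$ non-target states is occupied for at most $D(u)/Q$ steps in expectation. Given that agent $k$ draws $u$, the expectation of $\mathit{MHit}$ is therefore at most
$$1+D(u)\prod_i\Pr[\mathcal E_i(u)]+ZD(u)/Q.$$
By the choice of $Q$,
$$\mathit{Opt}\le2+\sum_uw(u)\prod_{i=1}^d\Pr[\mathcal E_i(u)].$$

Let $q(\ell)$ be the probability that the good player uses a level of at least $\ell$ in the chain. The event $\mathcal E_i(u)$ requires either $\rho>u_{<i}$, or $\rho=u_{<i}$ and a move of level at least $u_i$. By (4),
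$$\Pr[\mathcal E_i(u)]\le\nu_i(u_{<i})\big(2^{-L}+q(u_i)\big).$$
Lemma 6 gives $\sum_\ell2^\ell q(\ell)\le2B$, and $\sum_{\ell\le L}2^{\ell-L}\le2$. Since $B\ge2$,
$$\mathit{Opt}\le2+(2B+2)^d\le(4B)^d. \tag{6}$$
From (5), (6) and $k\le2^d$, we obtain
$$\mathit{Opt}_m/\mathit{Opt}\ge\big(A/(8B)\big)^d=(n/96)^{k-1}.$$

**Size.** For the gadget of Lemma 5, the numbers $K,J,L,Z$ and the bit lengths of all probabilities and debts are $(2m)^{O(n^2)}$. The instance has at most $2+L^d+dL^{d-1}Z$ states. The values of $\nu_i$, $w$ and $D$ have bit lengths polynomial in $L^d$ and $Z$. The total encoding length is thus $(2m)^{O(kn^2)}$. ∎

## B Proof of Theorem 2

We replace the strategies one at a time. The next lemma shows that a replacement costs a factor $O(n)$ even if the new strategy is also slowed down $n$ times. This slack gives the exponent $k-1$ in place of $k$.

**Lemma 7.** *Let $Y$ be a random variable with values in $\{1,2,\dots\}\cup\{\infty\}$, and let $\varphi(z)=\mathbb E[\min(z,Y)]$. For every strategy of an agent, with hitting time $X$, there is a deterministic strategy with at most (1) memory states whose hitting time $X'$ satisfies*
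$$\mathbb E[\varphi(nX')]\le145\,n\,\mathbb E[\varphi(X)].$$

To deduce the theorem, take any profile, with hitting times $X_1,\dots,X_k$. For $i=1,\dots,k$, apply the lemma to agent $i$ with
$$Y=\min(nX'_1,\dots,nX'_{i-1},X_{i+1},\dots,X_k).$$
Put $G_i=\mathbb E[\min(nX'_1,\dots,nX'_i,X_{i+1},\dots,X_k)]$. By independence, $G_i\le145\,n\,G_{i-1}$. The new profile has value $G_k/n\le145^kn^{k-1}G_0$. There are finitely many deterministic profiles with memory (1), so the best of them satisfies the theorem.

The rest of this section proves Lemma 7. We may assume that $\mathbb E[\varphi(X)]<\infty$.

### B.1 Fees and Rents

The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=1$. For each integer *level* $j\ge0$, let the *rent* $r_j$ be the least $r\ge0$ such that $\varphi(z)\le2^j+rz$ for all integers $z\ge0$. Then $1\ge r_0\ge r_1\ge\cdots$.

Suppose that each step $t<X'$ of a run is assigned a level $j_t$, and that these levels have a maximum $j^*$. Then
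$$\varphi(nX')\le2^{j^*}+n\sum_{t<X'}r_{j_t}. \tag{7}$$
This also holds for $X'=\infty$: either the sum diverges, or $r_{j^*}=0$ and $\varphi\le2^{j^*}$.

Consider the following auxiliary problem. In each step before reaching the target, the agent chooses an action and a level $j$, and pays the rent $r_j$. It also pays the *fee* $2^j$ if this is the first step or the level has changed.

Let $V(s)$ be the infimum of the expected total cost from $s$. Let $U_j(s)$ be the same infimum when the first step must use level $j$ and its fee is waived. Both vanish on targets. At other states, conditioning on the first step gives
$$V(s)=\min_j\big(2^j+U_j(s)\big),\qquad U_j(s)=r_j+\min_a\sum_{s'}P(s,a,s')\min\big(V(s'),U_j(s')\big). \tag{8}$$
The first minimum is attained because $2^j\to\infty$. Fix minimizers $\theta(s)$ and $a(s,j)$, respectively.

Let $V_0$ be the value of $V$ at the initial state. We claim that
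$$V_0\le5\,\mathbb E[\varphi(X)]. \tag{9}$$
Follow the given strategy, and in step $t\ge0$ use the least level $j$ with $2^j\ge\varphi(t+1)$. Concavity gives $r_j\le\varphi(t+1)-\varphi(t)$, so the rents total at most $\varphi(X)$. The fees are distinct powers of two, each at most $2\varphi(X)$, so they total at most $4\varphi(X)$. This proves (9).

By (7) and (9), it suffices to find a deterministic strategy with memory (1), together with levels for its steps, such that
$$\mathbb E\Big[\sum_{t<X'}r_{j_t}\Big]\le V_0\qquad\text{and}\qquad\mathbb E\big[2^{j^*}\big]\le28\,n\,V_0. \tag{10}$$

### B.2 The Strategy

Put
$$\delta=\frac1{2n},\qquad\eta=\frac\delta N,\qquad W=\lceil\log(4N^4)\rceil,\qquad h=\big\lceil N^{2/(n(n+1))}\big\rceil .$$
Then $h\ge2$ and $2^W\ge2N^2/\eta$. For a *class* $x\in[n]$ and a level $j$, define
$$H_{x,j}(s)=(1+\eta)U_j(s)+(1-x\delta)2^j .$$
Since $x\delta\le1/2$, we have $H_{x,j}\ge V/2$.

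Call the pair $(x,j)$ *viable* at $s$ if $H_{x,j}(s)<V(s)$. Viability implies
$$2^{j-1}<V(s)<2^j/\eta. \tag{11}$$
The left inequality is immediate. For the right one, viability and $V(s)\le2^j+U_j(s)$ give $\eta U_j(s)<2^{j-1}$, so $V(s)<2^j+2^{j-1}/\eta\le2^j/\eta$. At each state, at most one level in each residue class modulo $W$ satisfies (11).

Choose independent random *labels* $c_x(j)\in[h]\cup\{\bot\}$, where each value in $[h]$ has probability $h^{-x}$. In particular, $c_1(j)\ne\bot$. The labels are drawn once, and each outcome defines a deterministic strategy. Only finitely many labels matter.

The memory is either empty, as it is initially, or a triple in $[n]\times\mathbb Z_W\times[h]$. This gives (1). To *hold $(x,j)$* at $s$ means to play $a(s,j)$, assign level $j$ to the step, and store $(x,\,j\bmod W,\,c_x(j))$.

At a non-target state $s$, the strategy uses the first applicable rule.

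1. If the memory is $(x,b,c)$, a pair $(x,j)$ with $j\equiv b\pmod W$ is viable, and $c_x(j)=c$, then hold $(x,j)$.
2. If the memory is $(x,b,c)$ with $x<n$, a pair $(x,j)$ with $j\equiv b\pmod W$ is viable, and $c_{x+1}(j)\ne\bot$, then hold $(x+1,j)$. We call this a *promotion*.
3. If $j=\theta(s)$ satisfies $H_{1,j}(s)\le V(s)-\delta2^{j-1}$, then hold $(1,j)$.
4. Otherwise, play $a(s,\theta(s))$, assign level $\theta(s)$, and empty the memory.

The new memory depends only on $s$ and the old memory, as the model requires. The strategy never reaches a state with $V=\infty$. We use three further properties:

- A pair is held only where it is viable.
- A label of level $j$ is read only at states satisfying (11).
- Every level $j$ assigned at $s$ satisfies $2^j\le2V(s)$.

### B.3 A Potential

In this subsection the labels are fixed. Let $s_0,s_1,\dots$ be the run, frozen once it reaches a target.

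We define potentials before and after the decision in step $t$. If $(x,i)$ was held in step $t-1$, put $\Phi_t=\min(V(s_t),H_{x,i}(s_t))$. Otherwise put $\Phi_t=V(s_t)$. If $(x,j)$ is held in step $t$, put $\Psi_t=H_{x,j}(s_t)$. Otherwise put $\Psi_t=V(s_t)$.

For $t<X'$, equations (8) give
$$r_{j_t}+\mathbb E[\Phi_{t+1}\mid s_0,\dots,s_t]\le\Psi_t. \tag{12}$$
When a pair is held, this follows from
$$(1+\eta)\min(V,U_j)+(1-x\delta)2^j\ge\min(V,H_{x,j}).$$
Under rule 4, it follows from $2^j+\min(V,U_j)\ge V$.

We also have $\Psi_t\le\Phi_t$. If the previously held pair is still viable, rule 1 keeps it and the two potentials are equal. Otherwise $\Phi_t=V(s_t)$, and every rule gives $\Psi_t\le V(s_t)$. More precisely, rule 2 lowers the potential by at least $\delta2^{j_t}$, and rule 3 lowers it by at least $\delta2^{j_t-1}$.

The potentials are nonnegative and $\Phi_0=V_0$. Summing (12) therefore proves the first half of (10), as well as
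$$\mathbb E\Big[\sum_{\text{rule 2}}2^{j_t}\Big]\le2nV_0,\qquad\mathbb E\Big[\sum_{\text{rules 2, 3}}2^{j_t}\Big]\le4nV_0. \tag{13}$$

Moreover, $\Phi_t$ is a nonnegative supermartingale with $V(s_t)/2\le\Phi_t\le V(s_t)$. Let $\zeta$ be a stopping time. By the maximal inequality, a state $s$ with $V(s)>0$ is visited at or after $\zeta$ with conditional probability at most $2V(s_\zeta)/V(s)$. Summing over the states gives, on $\{\zeta<\infty\}$,
$$\mathbb E\Big[\sum_{s\in\{s_t\,:\,t\ge\zeta\}}V(s)\ \Big|\ s_0,\dots,s_\zeta\Big]\le2N\,V(s_\zeta). \tag{14}$$
In particular, $V^*=\max_tV(s_t)$ satisfies $\mathbb E[V^*]\le2NV_0$.

Two groups of steps can now be bounded. Empty maxima are zero.

**Rule 4.** For $j=\theta(s)$ we have $H_{1,j}(s)=V(s)+\eta U_j(s)-\delta2^j$. If rule 3 does not apply, then $2^j<2\eta U_j(s)/\delta\le2V^*/N$. Thus
$$\mathbb E\big[\max_{\text{rule 4}}2^{j_t}\big]\le4V_0. \tag{15}$$

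**Steps after a large drop.** Let $\kappa$ be the first time $t$ with $V(s_t)<N^{-2}\max_{t'<t}V(s_{t'})$, or $\infty$ if there is none. By (14),
$$\mathbb E\big[\max_{t\ge\kappa}2^{j_t}\big]\le4N\cdot N^{-2}\,\mathbb E[V^*]\le8V_0. \tag{16}$$

A step that repeats the preceding level cannot raise $j^*$. It remains to bound the steps before $\kappa$ in which rule 1 changes the level. We call these *false matches*.

### B.4 False Matches

From now on, expectations also average over the labels.

A time $t<\kappa$ is an *attempt of class $x$* if some pair $(x,i)$ was held in step $t-1$, and a pair $(x,j)$ with $j\ne i$ and $j\equiv i\pmod W$ is viable at $s_t$. Every false match, and every promotion before $\kappa$, happens at an attempt. At an attempt, $(x,i)$ is no longer viable, so $\Phi_t=V(s_t)$.

**Claim.** *At such an attempt, $V(s_{t'})<2^{j-1}<V(s_t)$ for all $t'<t$.*

*Proof.* If $j\le i-W$, then (11) gives
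$$V(s_t)<2^{i-W}/\eta\le2^{i-1}/N^2<V(s_{t-1})/N^2,$$
which contradicts $t<\kappa$. Hence $j\ge i+W$. Since $t-1<\kappa$, every $t'<t$ satisfies
$$V(s_{t'})\le N^2V(s_{t-1})<N^22^i/\eta\le2^{j-1}.$$
The remaining inequality is part of (11). ∎

By the claim, no label of level $j$ has been read before step $t$. Given the states and memory states up to the arrival at $s_t$, these labels therefore have their original distribution. An attempt of class $x$ thus results in

- a false match with probability $h^{-x}$;
- a promotion with probability $(1-h^{-x})h^{-x}\ge h^{-x}/2$, provided that $x<n$.

Both outcomes assign the same level $j$. Comparing them and using (13), we get
$$\mathbb E\Big[\sum_{\text{false matches of class}<n}2^{j_t}\Big]\le4nV_0. \tag{17}$$

To handle the last class, let $Z_x$ be the expected sum of $V(s_t)$ over all attempts of class $x$. By the claim, different attempts occur at different states. Hence (14) gives $Z_x\le2NV_0$.

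Consider an attempt of class $x\ge2$ at time $t$. Go back to the beginning of the uninterrupted period in which the pair of step $t-1$ was held. That period began with a promotion at an attempt of class $x-1$, or with a false match at an attempt of class $x$. No other attempt lies between that one and $t$.

Now condition on all labels and on the run up to any attempt $t'$. This also fixes the outcome of that attempt. Since $\Phi=V$ at attempts, optional stopping shows that the expected value of $V$ at the next attempt is at most $V(s_{t'})$, counting zero if there is none. Combining this with the probabilities of the two outcomes gives
$$Z_x\le h^{-(x-1)}Z_{x-1}+h^{-x}Z_x\qquad(2\le x\le n).$$
Since $\prod_{x\ge2}(1-h^{-x})\ge1/2$, it follows that $Z_n\le4Nh^{-n(n-1)/2}V_0$. Using $2^{j_t}\le2V(s_t)$ and the choice of $h$, we obtain
$$\mathbb E\Big[\sum_{\text{false matches of class }n}2^{j_t}\Big]\le2h^{-n}Z_n\le8Nh^{-n(n+1)/2}V_0\le8V_0. \tag{18}$$

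Adding the second bound of (13) and the bounds (15)–(18) gives
$$\mathbb E[2^{j^*}]\le(8n+20)V_0\le28nV_0.$$
Some fixed choice of labels satisfies this inequality, and the rent bound holds for every choice. This proves (10), and hence Lemma 7 and Theorem 2. ∎

## C Proof of Theorem 4

The bounds on $\mathit{Toll}$ and $\mathit{MHit}$ in Sections A.3 and A.4 use only (H2) and the inequality $\mathit{Use}\le3\,\mathit{New}$ in every copy. It therefore suffices to give a gadget that satisfies (H2), and in which this inequality holds whenever decisions depend only on the node and on one of $m$ memory states, however the memory is updated.

Let $b_1=1$, $b_{x+1}=mn^2b_x2^{b_x}$, $R=b_n$ and $E=n2^{R+1}$. For $x\in[n]$, partition $[R]$ into consecutive *blocks* of length $b_x$. These blocks are the nodes of *layer* $x$, and each has debt $E$. There are two further nodes without moves: $\mathit{top}$ with debt $E$, and $\mathit{out}$ with debt 0.

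A block $I$ of layer $x$ has one move of level $\ell$ for each $\ell\in I$. This move leads to $\mathit{out}$ with probability $2^\ell/E$. Otherwise it leads to the block of layer $x+1$ containing $I$, or to $\mathit{top}$ if $x=n$. Equation (2) holds.

The initial node is $\{j\}$ with probability $2^{-j}$, and $\mathit{out}$ with the remaining probability. Layer 1 is compulsory, so every player has $\mathit{New}\ge R$.

The good player repeats its initial level in every layer. From any node of layer 1 it makes all $n$ moves with probability at least $1/2$. Hence $\mathit{New}=R$ and $\mathit{Use}\ge nR/2$, which is (H2).

Now consider a player with $m$ memory states. Counting repeated levels gives
$$\mathit{Use}-\mathit{New}\le\sum_{x<y}\sum_\ell2^\ell\Pr[\text{level }\ell\text{ is used in layers }x\text{ and }y].$$
To use $\ell$ in layer $x$, the player must start in the block of that layer containing $\ell$. This has probability at most $2^{b_x-\ell}$.

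Let $q_y(\ell,\mu)$ be the probability of choosing $\ell$ with memory $\mu$ at the block of layer $y$ containing $\ell$. Whatever happened earlier, level $\ell$ is used in layer $y$ with conditional probability at most $\sum_\mu q_y(\ell,\mu)$. Layer $y$ has $R/b_y$ blocks, so $\sum_{\ell,\mu}q_y(\ell,\mu)\le mR/b_y$.

Each pair $x<y$ therefore contributes at most $2^{b_x}mR/b_y\le R/n^2$. Hence $\mathit{Use}\le\mathit{New}+R\le2\,\mathit{New}$. ∎
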